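# Sharp Regret Bounds for the Primal-Dual Matching Policy under Unknown Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Xu and Yu proved that their primal-dual policy for multi-way dynamic matching has regret $O(\epsilon^{-2})$ at all times under unknown arrival rates, where $\epsilon$ is the general position gap. We study how far this guarantee can be improved. Our results cover both weight sequences they propose, and our upper bounds assume that the dual solver returns vertices and breaks ties consistently. On every fixed network in their model, the worst-case regret of the policy is $\Theta(\epsilon^{-1}\log(1/\epsilon))$. The constant in this bound cannot be polynomial in the network size: we construct networks with $O(\log(1/\epsilon))$ agent types on which the regret is $\Omega(\epsilon^{-4/3}/\log^3(1/\epsilon))$. The exponent $4/3$ is exact among instances with a bounded number of dual vertices that are optimal near the true rates.

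## 1. Introduction

In a dynamic matching market, agents of finitely many types arrive one at a time and wait until a planner groups them into matches. The planner wants to stay close to the hindsight optimum at all times. The difficulty is measured by the general position gap (GPG) $\epsilon$, the distance by which the arrival rates can move before the optimal dual prices change. With known rates, the optimal worst-case regret has order $1/\epsilon$ (Kerimov et al., 2024; Gupta, 2024).

Wei, Xu and Yu (2023), henceforth WXY, gave the first constant-regret policy for unknown rates. Each period, it solves the empirical dual program and adjusts the resulting prices by a weighted inventory. For $n$ types, matches of size less than $B$ and rewards at most $r_{\max}$, they bound its regret by
$$O\big(B+\sqrt n\,B\,r_{\max}/\epsilon^{2}\big).\tag{1}$$
Given the true prices, the same policy attains (1) with $1/\epsilon$ in place of $1/\epsilon^2$. It is natural to ask whether this gap comes from the policy or from its analysis. We show that both contribute. The following statements hold under the weight and tie-breaking conditions of Section 3.2.

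First, on a fixed network the right order is $\epsilon^{-1}\log(1/\epsilon)$. The lower bound holds on every network in the model, and no choice of weights avoids it.

Second, the answer changes if the bound must be polynomial in the network size, as (1) is. We construct a network with about $\log_2(1/\epsilon)$ types and matches of size at most three on which the regret is $\epsilon^{-4/3}$ up to logarithms. On this instance, estimating the prices multiplies the policy's regret by at least $\epsilon^{-1/3}$, up to logarithms. We also prove that (1) holds with $(N/\epsilon)^{4/3}$ in place of $\epsilon^{-2}$, where $N$ counts the dual vertices that are optimal near the true rates. Our example has $N\le4$.

The lower bounds concern this policy, not all policies. We do not know whether the factor $N$ can be removed.

### 1.1. Related Literature

**Dynamic Multi-Way Matching.** The policy of WXY builds on Nazari and Stolyar (2019) and Huang and Neely (2009). Recent work treats static priorities (Kerimov et al., 2026) and abandonment (He et al., 2026), in both cases with known rates. We know of no earlier improvement of (1) for this policy, and of no lower bound for it beyond $\Omega(1/\epsilon)$. Closest in spirit are Bumpensanti and Wang (2020), who show that frequent re-solving is suboptimal near degeneracy in revenue management.

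**Max-Weight Dynamics and Projections.** Sharifnassab et al. (2020) bound the sensitivity of max-weight trajectories for a fixed set of schedules. Here that set changes with the dual estimate. Our potential function adapts the flat-faced norms that Dupuis and Ishii (1991) use for the Skorokhod problem. It gives a noise-tolerant analogue of the finite-length theorem of Güntürk and Thao (2019) for products of projections.

**Sign Changes of Random Walks.** Square-root bounds go back to Erdős and Hunt (1953), and Siegmund-Schultze and von Weizsäcker (2007) treat asymmetric walks by symmetrization. We need a block version whose constant does not depend on the step distribution, and we include a proof.

## 2. Model Setup

We use the model of WXY. The arrivals $A(1),A(2),\dots$ are independent standard basis vectors of $\mathbb R^n$ with mean $\lambda$. Let $Z(t)=\sum_{s\le t}A(s)$ and $\widehat\lambda(t)=Z(t)/t$.

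A match $m$ is a nonempty set of types, with indicator vector $M_m$ and reward $r_m$. Let $B$ be one plus the largest match size. We also allow the idle action $m=0$, with $M_0=0$ and $r_0=0$. All networks satisfy the standing assumption of WXY.

**Assumption 1.** *Each type $i$ has a self-match $\{i\}$ with reward $r_i\ge0$. Some match has two or more agents, and every such match satisfies $r_m>\sum_{i\in m}r_i$.*

In particular, $B\ge3$. The norm $\|\cdot\|$ is Euclidean, and $\mathcal F_t$ records the arrivals and decisions through period $t$. We write $x\lesssim y$ for $x\le Cy$. The constant $C$ is absolute, except in the proofs of Theorem 1 and Corollary 1, where it may depend on the network.

### 2.1. Performance Measure

Let $\mathsf R^{*,t}$ be the largest reward obtainable from the first $t$ agents, and let $\mathsf R^t$ be the reward the policy has realized by time $t$. The regret at all times is
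$$\operatorname{Reg}(T)=\max_{t\le T}\mathbb E[\mathsf R^{*,t}-\mathsf R^t].$$

## 3. Main Results

### 3.1. Fluid Relaxation and General Position Gap

Define the reduced costs $c_m(U)=\langle U,M_m\rangle-r_m$ and the polyhedron $\mathcal U=\{U:c_m(U)\ge0\text{ for all }m\}$. Its vertices lie in $[0,r_{\max}]^n$. For a probability vector $\mu$, the dual of the fluid relaxation minimizes $\langle U,\mu\rangle$ over $\mathcal U$.

Call $m$ *tight* at $U$ if $c_m(U)=0$, and put
$$P(U)=\operatorname{conv}\{M_m:m\text{ is tight at }U\}.$$
The idle action is always tight. By complementary slackness, $U\in\mathcal U$ is optimal for $\mu$ exactly when $\mu\in P(U)$. It is the unique optimum when $\mu$ is interior to $P(U)$.

**Definition 1.** The vector $\lambda$ has a GPG of $\epsilon>0$ if, for some $U^*\in\mathcal U$, the closed ball of radius $\epsilon$ around $\lambda$ lies in the interior of $P(U^*)$.

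This is Definition 1 of WXY, expressed through the optimality conditions of their Lagrangian dual. It forces $\epsilon<1/2$. Let $N$ be the number of vertices of $\mathcal U$ that are optimal for some probability vector within distance $\epsilon^{2/3}$ of $\lambda$.

### 3.2. The Primal-Dual Policy

Algorithm 1 of WXY takes positive weights $V_t$ and keeps a virtual inventory $I(t)$, which is $-\delta(t)$ in their notation. It starts from $I(1)=A(1)$. In period $t$, it computes an optimal dual solution $\widehat U(t)$ for $\widehat\lambda(t)$ and schedules
$$m(t)\in\arg\max_m\ \big\{\langle I(t),M_m\rangle-V_t\,c_m(\widehat U(t))\big\}.\tag{2}$$
With $p(t)=M_{m(t)}$, the next inventory is $I(t+1)=I(t)-p(t)+A(t+1)$. Scheduled matches are realized greedily once their agents are present. Proposition 3 of WXY shows that the reward scheduled but not realized by time $t$ is at most $r_{\max}(\|I(t)\|_1+B)$.

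We use two conditions.

- **(W)** The weights are nondecreasing and $\sum_{t\le T}1/V_t\le2$.
- **(S)** Each $\widehat U(t)$ is a vertex, and $\widehat U(t+1)=\widehat U(t)$ whenever the set of optimal vertices is unchanged.

Condition (W) covers the choices $V_t=t^2$ and $V_t=T$ of WXY. Condition (S) holds, for example, when the solver breaks ties by a fixed order. Ties in (2) are always arbitrary.

**Theorem 1.** *For every network there are $c,C,\epsilon_0>0$ with the following properties.*

*(a) Under (W) and (S), if $\lambda$ has a GPG of $\epsilon$, then $\operatorname{Reg}(T)\le C\epsilon^{-1}\log(1/\epsilon)$.*

*(b) For every $\epsilon\le\epsilon_0$, there is a $\lambda$ with a GPG of $\epsilon$ such that $\operatorname{Reg}(T)\ge c\,\epsilon^{-1}\log(1/\epsilon)$ for all $T\ge\epsilon^{-2}$, all positive weights and all tie-breaking rules.*

**Corollary 1.** *Under (W) and (S), every fixed network has $\sup_\lambda\operatorname{Reg}(T)=\Theta(\sqrt T\log T)$ as $T\to\infty$.*

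In the next theorem, the network may vary with $\epsilon$.

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ with the following properties.*

*(a) Under (W) and (S), if $\lambda$ has a GPG of $\epsilon$, then*
$$\operatorname{Reg}(T)\le C\big(B+\sqrt n\,B\,r_{\max}(N/\epsilon)^{4/3}\big).$$

*(b) For every $\epsilon\le\epsilon_0$, there is an instance with a GPG of $\epsilon$, $n\le\log_2(1/\epsilon)+8$ types, fewer than $2n$ matches, $B=4$, $r_{\max}=3$ and $N\le4$ on which*
$$\operatorname{Reg}(T)\ge c\,n^{-3}\epsilon^{-4/3}$$
*for all $T\ge\epsilon^{-2}$, all weights satisfying (W) and all tie-breaking rules.*

Thus the exponent $2$ in (1) cannot be lowered below $4/3$, even if the prefactor is replaced by an arbitrary polynomial in the network size.

### 3.3. Interpretation of the Two Rates

This subsection gives intuition only. For about $t=\epsilon^{-2}$ periods, the dual estimate follows the sign of a nearly unbiased random walk. During each excursion, the policy clears the resulting imbalance with matches that the next sign change shows to be wasteful. About $\sqrt t/h$ excursions have height of order $h$. Each dyadic scale therefore costs $\sqrt t$, and the total is $\sqrt t\log t$.

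The network of Theorem 2 also holds an inventory of size $\sqrt t$ in a second direction, coupled to the first with a small coefficient $\theta$. Every sufficiently long excursion now triggers $\theta\sqrt t$ wasteful matches. Each of them drains only $\theta$ from this reserve, so the reserve supports $\sqrt t/\theta$ matches. For $\theta\approx t^{-1/6}$, there are just enough long excursions to exhaust it, which costs $t^{2/3}=\epsilon^{-4/3}$.

## 4. Analysis of the Primal-Dual Policy

Let $U^*$ be an optimal vertex for $\lambda$, and define
$$\Lambda(t)=\sum_{s\le t}c_{m(s)}(U^*),\qquad W(t)=\langle I(t),p(t)-\widehat\lambda(t)\rangle.$$
We first show that regret is governed by the nondecreasing loss $\Lambda$, and that $W$ is bounded on average. The lower bounds follow because keeping $W$ small forces the inventory to move when the dual estimate changes. The upper bounds control the total size of these moves.

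By Pinelis (1994, Theorem 3.5), a Euclidean martingale started at zero with steps of norm at most $b$ reaches norm $x$ within $k$ steps with probability at most $2e^{-x^2/(2kb^2)}$. Hence
$$\mathbb P\Big\{\max_{t\le s\le5t}\|\widehat\lambda(s)-\lambda\|>x\Big\}\le2e^{-tx^2/20}.\tag{3}$$

### 4.1. Inventory and Regret

The lemmas in this subsection need neither (W) nor (S).

**Lemma 1.** *For every $\mu\in P(\widehat U(t))$,*
$$\langle I(t),p(t)-\mu\rangle\ge V_t\,c_{m(t)}(\widehat U(t))\ge0,\tag{4}$$
$$\langle I(t),\mu-\widehat\lambda(t)\rangle\le W(t).\tag{5}$$
*Moreover, $W(t)\ge0$, $\ \mathbb E\|I(t)\|^2\le4Bt$, and $\sum_{s\le t}\mathbb EW(s)\le3Bt$.*

*Proof.* Compare $m(t)$ with each tight action in (2) and average. This gives (4), which implies (5). Taking $\mu=\widehat\lambda(t)$ gives $W(t)\ge0$. Since $\|A(t+1)-p(t)\|^2\le B$,
$$\mathbb E[\|I(t+1)\|^2\mid\mathcal F_t]\le\|I(t)\|^2+B-2W(t)+2\|I(t)\|\,\|\widehat\lambda(t)-\lambda\|.\tag{6}$$
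We have $\mathbb E\|\widehat\lambda(t)-\lambda\|^2\le1/t$. So if $\mathbb E\|I(t)\|^2\le4Bt$, the last term has mean at most $4\sqrt B\le3B$. Induction from $\|I(1)\|=1$ proves the second-moment bound, and summing (6) proves the bound on $W$. Q.E.D.

The next lemma sharpens the drift argument in Proposition 4 of WXY. It charges each estimation error by its size.

**Lemma 2.** *If $\lambda$ has a GPG of $\epsilon$, then $\mathbb E\|I(t)\|\lesssim B/\epsilon$.*

*Proof.* Let $\xi(t)=\|\widehat\lambda(t)-\lambda\|$ if this exceeds $\epsilon$, and let $\xi(t)=0$ otherwise. By Cauchy–Schwarz and (3),
$$\sum_t\mathbb E\xi(t)\lesssim\sum_tt^{-1/2}e^{-t\epsilon^2/40}\lesssim1/\epsilon.$$
For $I(t)\neq0$, apply (4) with $\mu=\lambda+\epsilon I(t)/\|I(t)\|$ if $\xi(t)=0$, and with $\mu=\widehat\lambda(t)$ otherwise. In both cases,
$$\langle I(t),p(t)-\lambda\rangle\ge(\epsilon-2\xi(t))\|I(t)\|.$$
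Since $\|y'\|-\|y\|\le(\|y'\|^2-\|y\|^2)/(2\|y\|)$, the process $\Psi(t)=\|I(t)\|-2\sum_{s<t}\xi(s)$ has drift at most $-\epsilon/2$ whenever $\Psi(t)\ge B/\epsilon$. Its steps are bounded by $3\sqrt B$.

Lemma 5 of WXY, due to Gupta (2024), concerns a process with steps bounded by $K$, drift at most $-\eta$ at levels $D$ and above, and initial value at most $K+D$. It bounds the mean at every time by $2K+D+K^2/(2\eta)$. Thus $\mathbb E\Psi(t)\lesssim B/\epsilon$. Q.E.D.

**Lemma 3.** *For every $t$,*
$$-r_{\max}\big(3\sqrt{nBt}+n+B\big)\le\mathbb E[\mathsf R^{*,t}-\mathsf R^t]-\mathbb E\Lambda(t)\le r_{\max}\big(2\sqrt n\,\mathbb E\|I(t)\|+B\big).$$

*Proof.* The scheduled reward equals $\langle U^*,Z(t)-I(t)+p(t)\rangle-\Lambda(t)$. The upper bound follows from $\mathsf R^{*,t}\le\langle U^*,Z(t)\rangle$ and the bound on unrealized rewards.

For the lower bound, round down a basic optimal solution of the hindsight linear program. This loses at most $nr_{\max}$, so duality gives
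$$\mathsf R^{*,t}\ge t\langle U^*,\lambda\rangle-r_{\max}\|Z(t)-t\lambda\|_1-nr_{\max}.$$
The realized reward is at most the scheduled reward. It remains to use $\mathbb E\|Z(t)-t\lambda\|_1\le\sqrt{nt}$ and $\mathbb E\|I(t)\|_1\le2\sqrt{nBt}$. Q.E.D.

We also need the following estimate, proved in Appendix A. Signs take values in $\{-1,0,1\}$.

**Lemma 4.** *Let $S$ be a real random walk with i.i.d. steps and any starting point. For integers $k,\ell\ge1$, let $J$ count the blocks $\{j\ell,\dots,(j+1)\ell\}$, $0\le j<k$, on which the sign of $S$ is not constant. Then $\mathbb EJ\lesssim\sqrt k$ and $\mathbb EJ^2\lesssim k$.*

### 4.2. A Logarithmic Loss on Every Network

*Proof of Theorem 1(b).* **Choice of rates.** The minimum of $U_i$ over $\mathcal U$ is $r_i$, but $(r_i)_{i\le n}\notin\mathcal U$ by Assumption 1. So $\mathcal U$ has at least two vertices, and hence a bounded edge $[U^*,U']$. Let $v=(U'-U^*)/\|U'-U^*\|$.

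The vectors $M_m$ tight at both endpoints span $v^\perp$. Some vector tight at $U^*$ has $\langle v,M_m\rangle>0$, and some vector tight at $U'$ has $\langle v,M_m\rangle<0$. Therefore $v^\perp$ is not a coordinate hyperplane, so some match tight at both endpoints has at least two agents.

Let $\mu^\circ$ be the sum of the vectors tight at both endpoints, scaled to be a probability vector. The coefficients of the matches in this representation are positive and sum to less than one. Consequently, there is $\eta>0$ such that, whenever $\|\mu-\mu^\circ\|\le3\eta$,
$$\langle v,\mu\rangle>0\Rightarrow\mu\in\operatorname{int}P(U^*),\qquad\langle v,\mu\rangle<0\Rightarrow\mu\in\operatorname{int}P(U').$$
In particular, all entries of $\mu^\circ$ are positive.

For small $\epsilon$, move $\mu^\circ$ by $O(\epsilon)$ within the simplex to obtain $\lambda$ with $\langle v,\lambda\rangle=2\epsilon$. This $\lambda$ has a GPG of $\epsilon$. The walk $S(s)=\langle v,Z(s)\rangle$ has bounded steps, with mean $2\epsilon$ and variance bounded away from zero.

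Let $t=\lfloor\epsilon^{-2}/3\rfloor$, and let $\mathcal G$ be the event that $\|\widehat\lambda(s)-\lambda\|\le\eta$ throughout $[t,3t]$. On $\mathcal G$, inequality (5) with $\mu=\widehat\lambda(s)\pm\eta v$ gives
$$\operatorname{sgn}(S(s))\,\langle v,I(s)\rangle\le W(s)/\eta,\qquad t\le s\le3t.\tag{7}$$

**Counting upcrossings.** Put $Q(s)=\langle v,I(s)\rangle-S(s)$. Its increments satisfy
$$Q(s+1)-Q(s)=-\langle v,p(s)\rangle\le c_{m(s)}(U^*)/\|U'-U^*\|.$$
Let $K_x$ count the times $s<3t$ with $Q(s)<x\le Q(s+1)$. Then
$$\Lambda(3t)\gtrsim\int K_x\,dx.\tag{8}$$

Fix $x\in[t^{1/3},t^{1/2}/2]$ and let $\ell=\lceil x^2\rceil$. Call $s\in[t,2t)$ *good* if $\mathcal G$ holds and
$$S(s)>0,\qquad S(s+\ell)<-2x,\qquad \max\{W(s),W(s+\ell)\}\le\eta x.$$
By (7), a good $s$ has $Q(s)<x<Q(s+\ell)$, so $[s,s+\ell)$ contains a time counted by $K_x$. There are therefore at most $\ell K_x$ good times.

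The Berry–Esseen theorem gives $\mathbb P\{0<S(s)\le x\}\gtrsim x/\sqrt t$. It also gives $\mathbb P\{S(s+\ell)-S(s)<-3x\}\gtrsim1$. In each case the mean is at most a constant times the standard deviation, and the two events are independent. By Markov's inequality and Lemma 1,
$$\ell\,\mathbb EK_x\ge c\,x\sqrt t-\frac{18Bt}{\eta x}-t\,\mathbb P(\mathcal G^c).$$
The first term dominates, by (3) and $x^2\ge t^{2/3}$. Thus $\mathbb EK_x\gtrsim\sqrt t/x$, and (8) gives $\mathbb E\Lambda(3t)\gtrsim\sqrt t\log t$. Lemma 3 converts this into regret at a cost of $O(\sqrt t)$. Q.E.D.

### 4.3. A Network with Exponent 4/3

*Proof of Theorem 2(b).* Throughout, $\epsilon$ is sufficiently small.

**The network.** Let $k=\lceil\frac13\log_2(1/\epsilon)\rceil$ and $\theta=2^{-k}\asymp\epsilon^{1/3}$. The $n=3k+5$ types are $a_j,a_j',b_j$ for $0\le j\le k$, together with $f_+$ and $f_-$. There are $n-2$ *core* matches:
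$$\{a_j,b_j\},\ \{a'_j,b_j\}\ \ (0\le j\le k),\qquad\{a_{j+1},a'_{j+1},b_j\}\ \ (0\le j<k),\qquad\{f_+,f_-\}.$$
There is also one *link*, $\{f_-,b_k\}$. Each of these matches earns its size, and all self-matches earn zero.

Define $u(a_j)=u(a_j')=2^{-j}$, $u(b_j)=-2^{-j}$ and $u(f_\pm)=0$. Let $v=e_{f_+}-e_{f_-}$. These two vectors are orthogonal to each other and to every core match. We have $3\le\|u\|^2<4$ and $\|u\|_1<6$. The link has inner product $-\theta$ with $u$ and $-1$ with $v$.

Suppose that $|\langle y,M_m\rangle|\le1$ for all core matches and for $\{a_0\}$ and $\{f_+\}$. Then $|y(b_0)|\le2$ and $|2y(b_{j+1})-y(b_j)|\le3$. Hence $|y(b_j)|\le3$ for all $j$, and $\|y\|_\infty\le4$. These $n$ matches therefore form a basis. By duality, every $z\perp u,v$ is a combination of core matches whose coefficients have $\ell_1$-norm at most $4\|z\|_1$.

The face of $\mathcal U$ on which all core matches are tight is the trapezoid
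$$\{\mathbf 1+\alpha u+\alpha'v:\ |\alpha|\le1,\ -1\le\alpha'\le-\alpha\theta\}.$$
On its four sides, the matches $\{a_0\}$, $\{b_0\}$, $\{f_+\}$ and the link are tight, one on each. We use the corners $U^*=\mathbf 1-u-v$ and $U'=\mathbf 1-u+\theta v$.

**The rates.** Let $x_0=1/(7k+6)$ and $\eta=x_0/50$. Then $\mu^\circ=x_0\sum_{m\text{ core}}M_m$ is a probability vector with entries in $[x_0,3x_0]$.

Every $\mu$ with $\|\mu-\mu^\circ\|_1\le2\eta$ has the following *standard representation*. Subtract $|\langle v,\mu\rangle|$ copies of $\{f_+\}$ or of the link, so as to cancel the $v$-component. Then subtract a nonnegative multiple of $\{a_0\}$ or $\{b_0\}$ to cancel the $u$-component. The remainder is within $10\eta$ of $\mu^\circ$ in $\ell_1$, so it is a combination of core matches with coefficients at least $x_0-40\eta>0$. All the coefficients together sum to at most $1/2+46\eta<1$.

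The matches used are tight at a common corner of the trapezoid. If $\mu$ is a probability vector, complementary slackness therefore shows that every match with a positive coefficient is tight at every optimal dual solution. In particular, all optimal dual solutions lie in the trapezoid. The representation also shows that
$$\begin{aligned}\langle v,\mu\rangle>0,\ \langle u,\mu\rangle>0&\ \Rightarrow\ \mu\in\operatorname{int}P(U^*),\\ \langle v,\mu\rangle<0,\ \langle u-\theta v,\mu\rangle>0&\ \Rightarrow\ \mu\in\operatorname{int}P(U').\end{aligned}$$

Set $\lambda=\mu^\circ+3\epsilon(e_{a_0}-e_{f_-})$, so that $\langle u,\lambda\rangle=\langle v,\lambda\rangle=3\epsilon$. The ball of radius $\epsilon^{2/3}$ around $\lambda$ is within $\ell_1$-distance $\eta$ of $\mu^\circ$. Hence $\lambda$ has a GPG of $\epsilon$, and $N\le4$.

**A pathwise inequality.** Let $t=\lfloor x_0/\epsilon^2\rfloor$ and $H=\sqrt{x_0t}$, and note that $5t\le T$. Write $S_u=\langle u,Z\rangle$ and $S_v=\langle v,Z\rangle$. Define two events:

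- $\mathcal G$: $\|\widehat\lambda(s)-\lambda\|\le\epsilon^{2/3}$ throughout $[t,5t]$.
- $\mathcal E$: $S_u>0$ on $[t,5t]$, $S_u\ge4H$ on $[t,2t]$, and $S_u\le H$ on $[3t,5t]$.

Work on $\mathcal E\cap\mathcal G$, and fix $s\in[t,5t]$. Add $(\eta/6)d$ to $\widehat\lambda(s)$, where $d$ is one of the following: $u$; $v$, if $S_v(s)>0$; or $-v-2\theta u/\|u\|^2$, if $S_v(s)<0$. Each has $\|d\|_1\le6$, and the last is orthogonal to $u-\theta v$. In each case the standard representation uses the same matches as before, so the new point lies in $P(\widehat U(s))$. By (5),
$$\langle u,I(s)\rangle\le6W(s)/\eta,\tag{9}$$
$$\langle v,I(s)\rangle\le6W(s)/\eta\quad\text{if }S_v(s)>0,\tag{10}$$
$$\langle v,I(s)\rangle\ge-2\theta\langle u,I(s)\rangle/\|u\|^2-6W(s)/\eta\quad\text{if }S_v(s)<0.\tag{11}$$

The match $\{a_0\}$ is tight at $\widehat U(s)$, so each $\{b_j\}$ has reduced cost at least one. Condition (W) implies $V_s\ge s/2$, whereas $I_{b_j}(s)\le Z_{b_j}(s)\le4x_0s<s/2$. Thus (2) never selects $\{b_j\}$ at such a time.

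Apart from these self-matches, only the link has a negative $u$-component. Only the link and $\{f_-\}$ have a negative $v$-component, and both have reduced cost at least one at $U^*$. Therefore
$$-\langle u,p(s)\rangle\le\theta\,c_{m(s)}(U^*),\qquad-\langle v,p(s)\rangle\le c_{m(s)}(U^*).\tag{12}$$

Let $\Lambda=\Lambda(5t)$ and $\overline W=\sum_{s\le5t}W(s)$. Suppose that
$$\theta\Lambda\le H\qquad\text{and}\qquad6\overline W\le\eta tH.\tag{13}$$
Choose $s_0\in[t,2t)$ with $W(s_0)\le\overline W/t$. By (9) and (12), every $s\in[3t,5t]$ satisfies
$$\langle u,I(s)\rangle\le\langle u,I(s_0)\rangle+S_u(s)-S_u(s_0)+\theta\Lambda\le H-3H+H=-H.$$

For an integer $\ell\le t$, let $\mathcal S=\{s\in[3t,4t):S_v(s)>0>S_v(s+\ell)\}$. For $s\in\mathcal S$, inequalities (10)–(12) give
$$\frac{\theta H}2-\frac{6(W(s)+W(s+\ell))}\eta\le\langle v,I(s+\ell)-I(s)\rangle\le\sum_{j=s}^{s+\ell-1}c_{m(j)}(U^*).$$
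Summing over $\mathcal S$, we find that (13) implies
$$|\mathcal S|\,\theta H/2\le12\overline W/\eta+\ell\Lambda.\tag{14}$$

**Probability estimates.** We claim that there is an absolute $c_1>0$ such that
$$\mathbb P\big(\mathcal E\cap\{|\mathcal S|\ge c_1\sqrt{t\ell}\}\big)\ge c_1\qquad\text{whenever }t^{1/4}\le\ell\le t.\tag{15}$$
With time measured in units of $t$, the walk $S_u/H$ has drift in $[0,3]$, variance in $[1,13]$ and steps of size $o(1)$. The invariance principle gives $\mathbb P(\mathcal E)\gtrsim1$.

Now condition on the arrival sequence with the labels $f_+$ and $f_-$ merged. This determines $\mathcal E$. Conditionally, $S_v$ takes independent $\pm1$ steps of mean $O(1/H)$ at the $f$-arrivals. By Chernoff's bound, with probability $1-o(1)$ every interval in $[1,5t]$ of length $L\ge\ell$ contains between $x_0L$ and $3x_0L$ such arrivals. When this holds, the Berry–Esseen theorem gives the conditional estimates
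$$\mathbb P\{0<S_v(s)\le\sqrt{x_0\ell}\}\gtrsim\sqrt{\ell/t},\qquad\mathbb P\{S_v(s+\ell)-S_v(s)<-\sqrt{x_0\ell}\}\gtrsim1$$
for $s\in[3t,4t)$. The two events are conditionally independent, so $\mathbb E[|\mathcal S|\mathbf 1_{\mathcal E}]\gtrsim\sqrt{t\ell}$.

Each block of length $\ell$ with a sign change accounts for at most $2\ell$ elements of $\mathcal S$. Lemma 4 thus gives $\mathbb E|\mathcal S|^2\lesssim t\ell$, and (15) follows from the Paley–Zygmund inequality.

**Conclusion.** Lemma 1 gives $\mathbb E\overline W\le60t$, and (3) gives $\mathbb P(\mathcal G^c)=o(1)$. Put $C_1=120/c_1$ and
$$\ell=\Big\lceil\frac1{x_0}\Big(\frac{48C_1}{c_1\eta\theta}\Big)^2\Big\rceil\asymp\frac{n^3}{\theta^2},$$
which lies in $[t^{1/4},t]$. With probability at least $c_1/3$, the event in (15) holds together with $\mathcal G$ and $\overline W\le C_1t$.

On this event, the second condition in (13) holds because $\eta H\to\infty$. The left side of (14) is at least $24C_1t/\eta$. Either the first condition in (13) fails or (14) applies, so
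$$\Lambda\ge\min\Big\{\frac H\theta,\ \frac{12C_1t}{\eta\ell}\Big\}\gtrsim\min\Big\{\frac1{n\epsilon\theta},\ \frac{\theta^2}{n^3\epsilon^2}\Big\}\gtrsim n^{-3}\epsilon^{-4/3}.$$
Since $\Lambda\ge0$ always, the same bound holds in expectation. The error in Lemma 3 at time $5t$ is $O(1/\epsilon)$, which is of smaller order. Q.E.D.

### 4.4. Proof of the Upper Bounds

Assume (W) and (S). For each power of two $t\le T$, the *epoch* $t$ is the interval $[t,\min\{2t,T+1\})$. A *phase* is a maximal subinterval $[a,b)$ of an epoch on which $\widehat U$ is constant. It is *wrong* if this constant differs from $U^*$. Define
$$D_t=\sum_{\text{wrong phases }[a,b)\text{ of epoch }t}\|I(b)-I(a)\|.$$

**Proposition 1.** $\ \mathbb E\Lambda(T)\le6B+\sqrt n\,r_{\max}\sum_t\mathbb ED_t$, *where the sum runs over epochs.*

*Proof.* With $w(s)=U^*-\widehat U(s)$,
$$c_{m(s)}(U^*)=c_{m(s)}(\widehat U(s))+\langle w(s),A(s+1)\rangle+\langle w(s),I(s)-I(s+1)\rangle.$$
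The first term is at most $W(s)/V_s$ by (4). Summation by parts and Lemma 1 bound its expected total by $3B\sum_s1/V_s\le6B$. The second term has nonpositive mean because $U^*$ is optimal for $\lambda$. The third telescopes within each phase, and $\|w(s)\|\le\sqrt n\,r_{\max}$. Q.E.D.

Fix an epoch $t$. Let $\sigma$ be the start of its first wrong phase, and let $\beta_t$ be the probability that $\sigma$ exists. Let $\zeta$ be the maximum of $\|\widehat\lambda(s)-\lambda\|$ over the epoch. By (3), $\mathbb E\zeta^2\lesssim1/t$, and a GPG of $\epsilon$ implies $\beta_t\le2e^{-t\epsilon^2/20}$.

**Lemma 5.** *Let $\ell\le t$ be a power of two, and let $\nu_\ell$ count the phases of length at least $\ell$ that start at or after $\sigma$. Suppose that $N_\rho$ vertices are optimal for probability vectors within distance $\rho$ of $\lambda$. Then*
$$\mathbb E[\nu_\ell\mathbf 1_{\zeta\le\rho}]\lesssim N_\rho^2\,\beta_t\sqrt{t/\ell}.$$

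*Proof.* Cut the time after $\sigma$ into $t/\ell$ blocks of length $\ell$. Each counted phase, except possibly the last, ends with a change of $\widehat U$, and these changes fall in distinct blocks. If $\zeta\le\rho$, then by (S) each change requires a sign change of $\langle U-U',Z(s)\rangle$ for some pair of the $N_\rho$ vertices. Apply Lemma 4 to each pair, conditionally on $\mathcal F_\sigma$. Q.E.D.

*Proof of Theorem 2(a).* We first bound the movement of the inventory while the estimate is constant. Fix a deterministic interval $[a,a+\ell)$ in the epoch, and let $b$ be the end of the phase containing $a$. Write $U=\widehat U(a)$, $\mu=\widehat\lambda(a)$ and $X(s)=I(s)-I(a)$.

For $a\le s<b$, apply (2) at time $a$ and (4) at time $s$. Since $V_a\le V_s$,
$$\langle I(a),p(s)-\mu\rangle\le W(a)+V_a\,c_{m(s)}(U)\le W(a)+\langle I(s),p(s)-\mu\rangle.$$
Thus $-\langle X(s),p(s)-\mu\rangle\le W(a)$. Using $2\langle X,\lambda-\mu\rangle\le\|X\|^2/\ell+\ell\|\lambda-\mu\|^2$, we get
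$$\mathbb E[\|X(s+1)\|^2\mid\mathcal F_s]\le(1+1/\ell)\|X(s)\|^2+B+2W(a)+\ell\|\lambda-\mu\|^2.$$
Iterating, and using $\ell\le a$, yields
$$\mathbb E\|X(\min\{b,a+\ell\})\|^2\lesssim\ell\,(B+\mathbb EW(a)).\tag{16}$$

Choose $\tau$ uniformly from $\{0,\dots,t-1\}$, independently of everything else. A *grid interval* is an interval $[a,a+\ell)$ with $\ell\le t$ a power of two and $a\equiv\tau\pmod\ell$. Partition each wrong phase into maximal grid intervals. This uses at most two intervals of each length per phase.

Let $\mathcal Q_\ell$ collect those of length $\ell$, so that $|\mathcal Q_\ell|\le2\nu_\ell$. Let $\Delta_Q$ be the norm of the change in $I$ across $Q$. Each $a$ starts a grid interval of length $\ell$ with probability $1/\ell$. Hence (16) and Lemma 1 give
$$\mathbb E\sum_{Q\in\mathcal Q_\ell}\Delta_Q^2\lesssim Bt.$$
We also have $\Delta_Q\le\sqrt B\,\ell$. Take $\rho=\epsilon^{2/3}$. Lemma 5 and Cauchy–Schwarz give
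$$\mathbb E\Big[\mathbf 1_{\zeta\le\rho}\sum_{Q\in\mathcal Q_\ell}\Delta_Q\Big]\lesssim\sqrt{B\beta_t}\,\min\big\{N^2\sqrt{t\ell},\ Nt^{3/4}\ell^{-1/4}\big\}.$$
Summed over powers of two $\ell$, the minimum is $O(N^{4/3}t^{2/3})$. When $\zeta>\rho$, we use $D_t\le\sqrt B\,t$. Therefore
$$\mathbb ED_t\lesssim\sqrt B\,\big(N^{4/3}t^{2/3}e^{-t\epsilon^2/40}+t\,e^{-t\rho^2/20}\big).$$
The sum over epochs is $O(\sqrt B\,(N/\epsilon)^{4/3})$. Proposition 1 and Lemmas 2 and 3 complete the proof. Q.E.D.

On a fixed network, the movements in different phases can be charged to a single potential. The next lemma, proved in Appendix B, provides it.

**Lemma 6.** *Let $G$ be a finite set of unit vectors spanning a Euclidean space $E$. There are $C\ge1$ and a $C$-Lipschitz function $\Phi:E\to[0,\infty)$ with $\Phi(0)=0$ that have the following property. For all $h>0$ and $\|w\|\le1$, some convex $C$-Lipschitz function $F$ satisfies:*

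1. *$|F(y)-\Phi(y)-\langle w,y\rangle|\le Ch$ for all $y$.*
2. *At each $y$, $F$ has a subgradient $z$ with $\langle z,g\rangle\ge0$ for all $g\in G$ such that $\langle y,g\rangle\ge-h$.*

*Proof of Theorem 1(a) and Corollary 1.* Let $G$ consist of the normalized nonzero differences $M_m-M_{m'}$, with the idle action included. For a phase $[a,b)$, put $\mu=\widehat\lambda(a)$ and
$$Y(s)=I(a)-\sum_{j=a}^{s-1}(p(j)-\mu),\qquad h=1+\max_{a\le s\le b}\|Z(s)-Z(a)-(s-a)\mu\|.$$
Then $\|Y(s)-I(s)\|\le h$ for $a\le s\le b$.

Since $\mu\in P(\widehat U(a))$, the step $Y(s)-Y(s+1)$ is a convex combination of vectors $p(s)-M_m$ with $m$ tight. By (4), each such vector has a nonnegative inner product with $I(s)$. If it is nonzero, its normalization $g\in G$ therefore satisfies
$$\langle Y(s+1),g\rangle\ge-h-\sqrt B\ge-2\sqrt B\,h.$$

Apply Lemma 6 pathwise, with tolerance $2\sqrt B\,h$ and with $w$ a unit vector along $I(b)-I(a)$. The subgradient inequality at $Y(s+1)$ gives $F(Y(s+1))\le F(Y(s))$. Property 1 then yields
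$$\|I(b)-I(a)\|\le\Phi(I(a))-\Phi(I(b))+O(h).$$
Sum this over all phases from $\sigma$ to the end of the epoch. The potential telescopes, so whenever $\sigma$ exists,
$$D_t\lesssim\|I(\sigma)\|+t\zeta+\sum_{[a,b)}\Big(1+\max_{a\le s\le b}\|Z(s)-Z(a)-(s-a)\lambda\|\Big).\tag{17}$$

Optional stopping in (6) gives $\mathbb E[\|I(\sigma)\|^2;\ \sigma\text{ exists}]\le8Bt$. By Cauchy–Schwarz, the first two terms of (17) contribute $O(\sqrt{\beta_tt})$ in expectation.

Phase endpoints are stopping times. The inequality of Davis (1970) bounds the expected maximum modulus of a martingale by a constant times the expected square root of its quadratic variation. Applied coordinatewise, it bounds the expected sum in (17) by a constant times
$$\mathbb E\sum_{[a,b)}\sqrt{b-a}\ \lesssim\sum_{\ell=1,2,4,\dots,t}\sqrt\ell\ \mathbb E\nu_\ell\ \lesssim\ \beta_t\sqrt t\log(2t).$$
The last step is Lemma 5 with $\rho=2$, for which $\zeta\le\rho$ always. Thus
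$$\mathbb ED_t\lesssim\sqrt{\beta_tt}\,\log(2t).$$

With a GPG of $\epsilon$, the sum over epochs is $O(\epsilon^{-1}\log(1/\epsilon))$. Proposition 1 and Lemmas 2 and 3 then prove Theorem 1(a).

For arbitrary $\lambda$, use $\beta_t\le1$ and $\mathbb E\|I(t)\|\le2\sqrt{Bt}$ instead. This gives the upper bound in Corollary 1. Its lower bound is Theorem 1(b) with $\epsilon=T^{-1/2}$. Q.E.D.

### 4.5. Discussion on the Queue Lengths

Lemma 7 of WXY bounds the number of waiting agents by $(B+1)\|I(t)\|_1+B^2$. By our Lemma 2, its expectation is $O(\sqrt nB^2/\epsilon)$ under unknown rates, which improves their $\epsilon^{-2}$ scaling. The extra regret in Theorems 1(b) and 2(b) therefore comes from scheduling the wrong matches, and not from long queues.

## 5. Conclusion

Under (W) and (S), the $\epsilon^{-2}$ guarantee for the primal-dual policy improves to $\epsilon^{-1}\log(1/\epsilon)$ on each fixed network, and no further. If the prefactor must be polynomial in the network size and in $N$, the best possible exponent is exactly $4/3$. For bounds that do not involve $N$, Theorem 2(b) and (1) place the best exponent in $[4/3,2]$. Its value remains open.

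## Appendix A: Proof of Lemma 4

Let $X$ be a sum of $\ell$ steps, and let $X^*$ be the largest modulus of its partial sums. Put $\psi(\rho)=\mathbb P\{X^*\ge\rho\}$. For i.i.d. summands, Montgomery-Smith (1993) proves that $\mathbb P\{X^*>x\}\le9\,\mathbb P\{|X|>x/30\}$. Hence $\mathbb P\{|X|>\rho/60\}\ge\psi(\rho)/9$ for $\rho>0$. We claim that
$$\sum_{j<k}\mathbb P\{|S(j\ell)|\le\rho\}\lesssim\sqrt{k/\psi(\rho)}.\tag{18}$$

Let $X_j$ be a sum of $j$ independent copies of $X$. Let $\widetilde X_j$ be the same sum with independent fair signs attached to the copies. By stopping at the first visit to $[-\rho,\rho]$, the left side of (18) is at most $\sum_{j<k}\mathbb P\{|X_j|\le2\rho\}$.

Let $\chi(x)=(1-|x|/(4\rho))_+$, whose Fourier transform is nonnegative and integrable. Let $z=1-1/(2k)$, and let $\varphi$ be the characteristic function of $X$. Since
$$\operatorname{Re}\frac1{1-z\varphi}\le\frac1{1-z\operatorname{Re}\varphi},$$
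Fourier inversion gives
$$\sum_{j<k}\mathbb P\{|X_j|\le2\rho\}\le4\sum_{j\ge0}z^j\,\mathbb E\chi(X_j)\le4\sum_{j\ge0}z^j\,\mathbb E\chi(\widetilde X_j).$$

Condition on the $j$ copies, and suppose that $b$ of them exceed $\rho/60$ in modulus. By the Littlewood–Offord inequality of Erdős (1945), the signed sum falls in any interval of length $\rho/60$ with probability $O((1+b)^{-1/2})$. The variable $b$ is binomial, and $\mathbb E(1+b)^{-1}\le9/((j+1)\psi(\rho))$. Thus $\mathbb E\chi(\widetilde X_j)\lesssim((j+1)\psi(\rho))^{-1/2}$, and summing over $j$ proves (18).

Let $X_j^*$ be the largest displacement of $S$ from $S(j\ell)$ within block $j$. It is independent of $S(j\ell)$ and has the law of $X^*$. A sign change in that block requires $X_j^*>0$ and $|S(j\ell)|\le X_j^*$. By (18),
$$\mathbb EJ\lesssim\sqrt k\ \mathbb E\big[\psi(X^*)^{-1/2}\big]\le2\sqrt k,$$
where the last step uses $\mathbb P\{\psi(X^*)\le x\}\le x$.

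This bound holds for every starting point. Applying it after each counted block, by the Markov property, gives $\mathbb EJ^2\lesssim\sqrt k\,\mathbb EJ\lesssim k$. Q.E.D.

## Appendix B: Proof of Lemma 6

We use induction on $d=\dim E$. The case $d=0$ is trivial. A *flat* is a proper subspace of $E$ spanned by a subset of $G$, including $\{0\}$. For a flat $L$, write $y=y_L+y^L$ with $y_L\in L$ and $y^L\perp L$. Choose $\kappa\in(0,1]$ such that $\|g^L\|\ge\kappa$ for all flats $L$ and all $g\in G\setminus L$.

**Selecting a flat.** Choose $1=\omega_d>\dots>\omega_1>\gamma>\omega_0=0$, decreasing so quickly that
$$\omega_j+\gamma\le(\kappa\omega_{j+1}/50)^2\qquad(0\le j<d).$$
Put $a_L=1+\omega_{\dim L}$.

*Claim.* Suppose that $\|y\|=1$ and that the flat $L$ maximizes $a_L\|y^L\|$ up to an additive error $\gamma$. Then, for every $g\in G\setminus L$, the numbers $\langle y,g\rangle$ and $\langle y^L,g\rangle$ have the same sign and modulus at least $\gamma$.

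To prove this, let $j=\dim L$ and $\delta=\kappa\omega_{j+1}/50$. Comparison with the flat $\{0\}$ gives $\|y^L\|\ge1-\delta^2$, so $\|y_L\|\le2\delta$.

Next let $L'=L+\mathbb Rg$. Comparison with $L'$ gives $(1+\omega_{j+1})\|y^{L'}\|\le1+\delta^2$, and this also holds trivially if $L'=E$. Hence
$$\|y^L-y^{L'}\|\ge\|y^L\|-\|y^{L'}\|\ge\omega_{j+1}/2-2\delta^2\ge\omega_{j+1}/4.$$
The vector $y^L-y^{L'}$ is the projection of $y^L$ onto the line through $g^L$. So $|\langle y^L,g\rangle|\ge\kappa\omega_{j+1}/4>12\delta$. Since $|\langle y_L,g\rangle|\le2\delta$ and $\gamma\le\delta$, the claim follows.

**Construction.** For each flat $L$, apply the induction hypothesis to $G\cap L$, with the same $h$ and the vector $w_L$. This gives functions $\Phi_L$ and $F_L$ on $L$, with a common constant $C_0\ge1$. Set $K=6C_0/\gamma$ and $C=(2K+3C_0)/\gamma$, and define
$$\Phi(y)=\max_L\big\{Ka_L\|y^L\|+\Phi_L(y_L)\big\},$$
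$$F(y)=\max\Big\{Ch,\ \max_L\big\{Ka_L\|y^L\|+\langle w,y^L\rangle+F_L(y_L)\big\}\Big\}.$$
Both functions are $C$-Lipschitz, and $F$ is convex. The function $\Phi$ is nonnegative, vanishes at zero, and does not depend on $h$ or $w$.

**Property 1.** The inner maximum in $F$ differs from $\Phi(y)+\langle w,y\rangle$ by at most $C_0h$. The latter quantity is at least $(K-1)\|y\|\ge0$. Property 1 follows.

**Property 2.** If $F(y)=Ch$, take $z=0$. Otherwise, note that every flat satisfies
$$|\langle w,y^L\rangle+F_L(y_L)|\le2C_0\|y\|+C_0h.\tag{19}$$
Since $F(y)>Ch$, the choice of $C$ forces $\|y\|>h/\gamma$. The right side of (19) is then at most $3C_0\|y\|$. So a flat $L$ attaining $F(y)$ satisfies the hypothesis of the claim for $y/\|y\|$.

Let $z_L\in L$ be the subgradient of $F_L$ at $y_L$ given by induction. Then
$$z=Ka_L\,y^L/\|y^L\|+w^L+z_L$$
is a subgradient of $F$ at $y$. Let $g\in G$ satisfy $\langle y,g\rangle\ge-h$.

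If $g\in L$, then $\langle y_L,g\rangle\ge-h$, so $\langle z,g\rangle=\langle z_L,g\rangle\ge0$.

If $g\notin L$, then $\langle y,g\rangle>-\gamma\|y\|$, and the claim gives $\langle y^L,g\rangle\ge\gamma\|y\|$. Therefore $\langle z,g\rangle\ge K\gamma-1-C_0>0$. Q.E.D.
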